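\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\V}{\mathcal V}
\newcommand{\R}{\mathbb R}

\title{Sharp Thresholds for Subsample-Based Estimation\\ under Dynamic Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much contamination a subsample-based estimator of a $d$-dimensional VARMA model can withstand. Yang and Sandberg (2026) obtain consistency by discarding a patch of residuals after each excluded date. With a moving-average component, their theorem needs a vanishing proportion of outliers and a limit on their size. We discard a linear subspace instead. When the excluded dates are independent of the clean process and cover the outliers, the resulting estimator is $\sqrt T$-consistent for every excluded proportion below $1/(2d+2)$. The outliers may be additive or innovative, of any size, and dependent on the whole sample. The constant is sharp: at proportion $1/(2d+2)$, two distinct Gaussian VARMA(1,1) models can generate identical observations. We also find the sharp threshold when both types of outlier occur together, and reach every proportion below $1/2$ when outliers of one type are independent of the clean process. For general residual-based criteria, we prove invariance under any vanishing proportion of outliers, whatever their dates and sizes.
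\end{abstract}

\section{Introduction}\label{sec:intro}

Strikes, crises and recording failures disturb economic time series at dates that are often known. The size of each disturbance, and the way it enters the series, are usually not known. The standard descriptions, due to \citet{Fox}, are the additive outlier (AO), which alters one observation, and the innovative outlier (IO), which is carried forward by the dynamics. An analyst who wants the parameters of the undisturbed process may simply exclude the suspect dates.

\citet{YS} show that this is insufficient in a vector autoregressive moving average (VARMA) model, because an outlier also distorts later residuals. Their remedy, patch removal, discards the $\kappa$ dates that follow each excluded one. Their main result, Theorem~2 with Corollary~2, gives consistency under AO or IO contamination when the retained set contains no outlier and, among other conditions,
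\begin{equation}\label{eq:YS}
\alpha T\,\|\delta_T\zeta_T\|_\infty R^\kappa\longrightarrow0 .
\end{equation}
Here $\alpha$ is the excluded proportion, $\|\delta_T\zeta_T\|_\infty$ is the largest outlier, and $R<1$ is the decay rate of the residual filter. They also require $\alpha(\kappa+1)<1$, so that some data remain. If the outliers do not shrink to zero, these conditions force $\alpha\to0$. A single exponentially large outlier violates them. Only pure autoregressions are exempted from \eqref{eq:YS}, and no rate of convergence is given.

We remove \eqref{eq:YS} and find the exact range of $\alpha$ in which the model can be estimated. An outlier may affect infinitely many dates, but its effect lies in a subspace of dimension $d$, the dimension of the series. We project this subspace out of windows of fixed length and match the covariances that remain. The results are as follows.
\begin{enumerate}
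\item For every $\alpha<1/(2d+2)$, the estimation error is bounded by a multiple of a sampling error computed from the clean data, for all values of the outliers at once (Theorem~\ref{thm:main}). With exogenous dates this gives the rate $T^{-1/2}$. If AO and IO occur together, the range is $\alpha<1/\{2d+2+2\min(p,d)\}$, where $p$ is the autoregressive order.
\item Neither constant can be increased, by any estimator (Theorem~\ref{thm:sharp}). The first is sharp for all orders $p,q\ge1$, and the second whenever $q>\min(p,d)$.
\item If the outliers are of one unknown type and independent of the clean process, the rate $T^{-1/2}$ holds for every $\alpha<1/2$, in every dimension (Theorem~\ref{thm:indep}).
\item For the general residual-based criteria of \citet{YS}, a preliminary adjustment of the series gives their invariance conclusion whenever the proportion of outliers is bounded by a known null sequence. Neither \eqref{eq:YS} nor knowledge of the dates is needed (Theorem~\ref{thm:sparse}).
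\end{enumerate}

Earlier work covers parts of this problem. If the outliers are known to be additive, excluding them leaves a missing-data problem, whose theory goes back to \citet{Parzen} and \citet{DR}. We include that case only for comparison. \citet{CTC} and \citet{CL} estimate outlier effects jointly with the parameters, and \citet{MPY} construct residuals that limit propagation. These papers do not establish consistency under a fixed proportion of arbitrary outliers.

More recent work often treats the dates as unknown, but restricts the model or the outliers. \citet{Bhatia} study scalar autoregressions. \citet{RT} allow arbitrary AO at exogenous dates in a Gaussian VAR(1), with an error bound that contains a term of order $\sqrt\alpha$. \citet{KLa} obtain consistency in fully observed first-order systems when the attacks are sub-Gaussian, do not anticipate the noise, and can be separated from it. \citet{KLb} treat partial observation, using designed inputs and attacks confined to a chosen subspace. We know of no earlier determination of the tolerable proportion of arbitrary IO in a VARMA model.

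Several of our tools are borrowed. Annihilating the unknown part of a window of data is the parity-space idea of \citet{CW}, and \citet{Kong} eliminate unknown inputs in studying noise covariances. In both cases the dynamics are known, whereas our subspace depends on the parameter being estimated. We use the minimum-distance argument of \citet{DL}, and we compare two rival explanations of one sample as in \citet{FTD}. The new steps are the rank bound in Proposition~\ref{prop:sep} and the construction that shows it to be exact.

Section~\ref{sec:model} sets out the model and the limits of patch removal. Section~\ref{sec:est} contains the estimators and the main results. Section~\ref{sec:ver} treats sampling error and identification, and Section~\ref{sec:con} concludes. Proofs are in the Appendix.

\section{Contamination and the Limits of Patch Removal}\label{sec:model}

The clean process is the stationary solution of
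\begin{equation}\label{eq:varma}
\phi_0(L)x_t=\theta_0(L)\varepsilon_t,\qquad \operatorname{Var}(\varepsilon_t)=\Sigma_0 .
\end{equation}
A parameter is a triple $\varphi=(\phi,\theta,\Sigma)$, where $\phi$ and $\theta$ are real $d\times d$ matrix polynomials of degrees at most $p\ge1$ and $q\ge0$, with $\phi(0)=\theta(0)=I$. It is causal if $\det\phi$ has no zero in the closed unit disc, and invertible if the same holds for $\det\theta$.

\begin{assumption}[Clean model]\label{as:model}
The true value $\varphi_0$ lies in a compact set $\V$ of causal parameters. The $\varepsilon_t$ are i.i.d., with mean zero and finite fourth moments.
\end{assumption}

Write $|\cdot|$ for the Euclidean norm or the cardinality of a set, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_\infty$ for its maximum over the unit circle. Put $a^*(z)=a(1/z)^\top$. With $\psi=\phi^{-1}\theta$, the autocovariance generating function, or spectrum, is $F_\varphi=\psi\Sigma\psi^*$. We measure error by
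\[
\rho(\varphi,\varphi')=\|F_\varphi-F_{\varphi'}\|_\infty .
\]
This loss needs neither invertibility nor identification. Proposition~\ref{prop:id} converts it into error in the coefficients.

The observations are $y_1,\dots,y_T$, where
\begin{equation}\label{eq:cont}
y_t=x_t+w_t,\qquad w_t=\delta_t\zeta_t^{A}+\phi_0^{-1}(L)\,\delta_t\zeta_t^{I}.
\end{equation}
Here $\delta_t\in\{0,1\}$ marks the contaminated dates, and $\delta_t=0$ for $t\le0$. Unless stated otherwise, $\zeta_t^A$ and $\zeta_t^I$ are arbitrary random vectors. We distinguish three regimes.
\begin{itemize}
\item[(A)] Additive: $\zeta^I\equiv0$.
\item[(S)] Single type: $\zeta^I\equiv0$ or $\zeta^A\equiv0$, and the analyst does not know which.
\item[(M)] Mixed: both terms may be present, also at the same date.
\end{itemize}
Regime (S) is the setting of \citet{YS}. Like them, we take as given a retained set $H_T\subset\{1,\dots,T\}$ that avoids the outliers.

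\begin{assumption}[Retained set]\label{as:H}
The event
$\mathcal E_T=\{\delta_t=0\text{ for all }t\in H_T,\ |H_T^c|\le\alpha T\}$
has probability tending to one.
\end{assumption}

Patch removal evaluates the residuals $\tilde e_t(\varphi)=\theta^{-1}(L)\phi(L)y_t$ on the set $S^\kappa H_T$ of retained dates that do not fall within $\kappa$ steps after an excluded date. At a fixed contamination rate, however small, it can fail for every $\kappa$.

\begin{proposition}\label{prop:fail}
Let $x_t=\varepsilon_t+\vartheta_0\varepsilon_{t-1}$ be scalar and Gaussian, with $0<|\vartheta_0|\le1/2$, and let $m\ge2$ be even. Place an AO of constant size $\zeta$ at each positive date $t\equiv1\pmod m$, and let $H_T$ consist of the other dates. If $\kappa\ge m-1$, then $S^\kappa H_T$ is empty. If $|\zeta|$ is a large enough constant, then, with probability tending to one, for every $\kappa\le m-2$ the least squares estimator on $S^\kappa H_T$ over $[-1/2,1/2]$ satisfies $|\tilde\vartheta|\le|\vartheta_0|/2$.
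\end{proposition}

The statement in \citet{YS} that $\kappa=p$ suffices for a VAR($p$) under IO also needs a restriction on the outliers. The distortion $\phi(L)\phi_0^{-1}(L)\delta_t\zeta_t^I$ generally has infinite length when $\phi\ne\phi_0$. For example, take a Gaussian AR(1) with coefficient $a\neq0$, and put $\zeta^I_s=\varepsilon_{s+2}$ at the dates $s\equiv1\pmod m$, where $m\ge3$. Summing over $S^1H_T$, we have $T^{-1}\sum y_{t-1}\varepsilon_t\to a\Sigma_0/m$, while $T^{-1}\sum y_{t-1}^2$ stays bounded. Least squares is therefore inconsistent. Our proofs do not rely on any result of that paper.

\section{Subsample-based Estimation by Footprint Removal}\label{sec:est}

\subsection{A projected criterion function}

Fix a window length $n>p$ and let $N=T-n+1$. For $t=0,\dots,T-n$, let $Y_t\in\R^{dn}$ stack $y_{t+1},\dots,y_{t+n}$, and define $X_t$ in the same way from the clean process. Let $\Gamma(\varphi)$ be the covariance matrix of $X_t$ under $\varphi$. The \emph{pattern} of the window is $J_t=\{1\le j\le n:t+j\notin H_T\}$.

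For $J\subset\{1,\dots,n\}$, consider the following subspaces of vectors $v=(v_1,\dots,v_n)\in\R^{dn}$:
\[
E_J=\{v:v_j=0\text{ for }j\notin J\},\qquad
W_J(\phi)=\{v:\phi(L)v_j=0\text{ for }p<j\le n,\ j\notin J\}.
\]
Since $\phi(0)=I$, we have $\dim E_J=d|J|$ and $\dim W_J(\phi)\le d(|J|+p)$.

\begin{definition}[Footprint removal operator]
The footprints of types $\tau=\mathrm{AO}$, $\mathrm{IO}$ and $\mathrm{mix}$ are $E_J$, $W_J(\phi)$ and $E_J+W_J(\phi)$, respectively. The operator $P_J^\tau(\phi)$ is the orthogonal projection onto the orthogonal complement of the footprint. The admissible types are $\mathrm{AO}$ in regime (A), $\mathrm{AO}$ and $\mathrm{IO}$ in regime (S), and $\mathrm{mix}$ in regime (M).
\end{definition}

On $\mathcal E_T$, equation \eqref{eq:cont} shows that there is an admissible type $\tau_0$ with
\begin{equation}\label{eq:exact}
P_{J_t}^{\tau_0}(\phi_0)\,Y_t=P_{J_t}^{\tau_0}(\phi_0)\,X_t\qquad\text{for all }t.
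\end{equation}
Outliers that precede the window are absorbed by the $p$ free initial values in $W_J(\phi_0)$. Identity \eqref{eq:exact} is exact, which is why no analogue of \eqref{eq:YS} will be needed.

Group the windows by pattern. For each pattern that occurs, put $\mathcal T_J=\{t:J_t=J\}$ and
\[
\lambda_J=\frac{|\mathcal T_J|}{N},\qquad
\tilde\Omega_J=\frac1{|\mathcal T_J|}\sum_{t\in\mathcal T_J}Y_tY_t^\top,\qquad
\Omega_J=\frac1{|\mathcal T_J|}\sum_{t\in\mathcal T_J}X_tX_t^\top .
\]
The criterion is
\begin{equation}\label{eq:Q}
Q_T(\varphi)=\min_\tau\sum_J\lambda_J\,\bigl\|P_J^\tau(\phi)\{\tilde\Omega_J-\Gamma(\varphi)\}P_J^\tau(\phi)\bigr\|,
\end{equation}
with the minimum taken over the admissible types. The estimator $\tilde\varphi_T$ is any point of $\V$ at which $Q_T$ is within $1/T$ of its infimum. Its error will be compared with
\[
\Delta_T=\sum_J\lambda_J\,\|\Omega_J-\Gamma(\varphi_0)\|,
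\]
which depends only on the clean sample and on $H_T$.

\subsection{Separation after projection}

The difficulty is that a false parameter removes a different subspace from the true one. The two can be compared only after both footprints have been removed, and their difference might be lost in the process. The next result shows when this cannot happen. Let $r=\min(p,d)$ and $n_0=8dp+p+2q+1$, and define $k$ and $k^\circ$ by Table~\ref{tab:k}.

\begin{table}[htbp]
\centering
\caption{Cost of an excluded date and the resulting bounds on $\alpha$}\label{tab:k}
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{Arbitrary outliers}&\multicolumn{2}{c}{Independent outliers}\\
Regime&$k$&$1/(2k)$&$k^\circ$&$1/(2k^\circ)$\\
\midrule
(A)&$1$&$1/2$&$1$&$1/2$\\
(S)&$d+1$&$1/(2d+2)$&$1$&$1/2$\\
(M)&$d+1+r$&$1/(2d+2+2r)$&$1+r$&$1/(2+2r)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proposition}\label{prop:sep}
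Let $n\ge n_0$. There is $c>0$, depending only on $\V$ and $n$, with the following property. Take $\varphi,\varphi'\in\V$, admissible types $\tau,\tau'$ and a pattern $J$. Put $P=P_J^\tau(\phi)$ and $P'=P_J^{\tau'}(\phi')$, and let $P''$ be the orthogonal projection onto the intersection of their ranges.

(i) If $2k|J|\le n-n_0$, then $\|P''\{\Gamma(\varphi)-\Gamma(\varphi')\}P''\|\ge c\,\rho(\varphi,\varphi')$.

(ii) If $2k^\circ|J|\le n-n_0$, then $\|P\{\Gamma(\varphi)-\Gamma(\varphi')\}P'\|\ge c\,\rho(\varphi,\varphi')$.
\end{proposition}

The constant $2d+2$ arises as follows. After filtering by $\phi$, some pair of coordinates of the covariance difference gives a Toeplitz matrix of rank $n-O(1)$. In one filtered coordinate, an excluded date costs one dimension for the footprint of $\phi$ and at most $d$ for the rival footprint. The loss is incurred on both sides of the matrix.

\subsection{Consistency at a fixed contamination rate}

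\begin{theorem}[Error bound under arbitrary outliers]\label{thm:main}
Suppose that Assumption~\ref{as:model} holds. Let $\alpha<1/(2k)$ and fix $n>n_0/(1-2k\alpha)$. There are constants $C$ and $T_0$, depending only on $\V$, $\alpha$ and $n$, such that for $T\ge T_0$, on the event $\mathcal E_T$,
\begin{equation}\label{eq:main}
\rho(\tilde\varphi_T,\varphi_0)\le C\,(\Delta_T+T^{-1}).
\end{equation}
The bound holds simultaneously for all values of the outliers allowed by the regime.
\end{theorem}

The right-hand side does not involve the outliers. They may therefore be chosen after the entire clean path has been seen. The excluded dates may be clustered, periodic or irregular.

\begin{corollary}[Root-$T$ consistency]\label{cor:main}
In addition to the conditions of Theorem~\ref{thm:main}, suppose that Assumption~\ref{as:H} holds and that $H_T$ is independent of $\{\varepsilon_t\}$. Then $\rho(\tilde\varphi_T,\varphi_0)=O_p(T^{-1/2})$. Under the identification condition of Proposition~\ref{prop:id}, also $|\tilde\varphi_T-\varphi_0|=O_p(T^{-1/2})$.
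\end{corollary}

This is the rate available without contamination. Retained sets that depend on the data are treated in Proposition~\ref{prop:delta}.

\subsection{Sharpness of the thresholds}

In regime (A) the bound $1/2$ is sharp by aliasing, since $x_t$ and $(-1)^tx_t$ agree at even dates. The next theorem shows that innovative outliers can produce the same ambiguity from far fewer dates. Recall that $(\phi,\theta)$ is left coprime if every common polynomial left factor has constant determinant.

\begin{theorem}[Failure of identification at the threshold]\label{thm:sharp}
Let $d\ge1$. Consider regime (S) with $p,q\ge1$, or regime (M) with $p\ge1$ and $q\ge r+1$. For $t\ge1$, let $\delta_t=1$ exactly when $t\equiv1\pmod{2k}$.

There are causal, invertible and left coprime parameters $\varphi_+$ and $\varphi_-$, with $\Sigma_\pm$ positive definite and $\rho_*=\rho(\varphi_+,\varphi_-)>0$, for which the following holds. On one probability space there are Gaussian processes $x^\pm$ with parameters $\varphi_\pm$, and contaminations $w^\pm$ of the form \eqref{eq:cont} with $\phi_0=\phi_\pm$, such that
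\[
x_t^++w_t^+=x_t^-+w_t^-\qquad\text{for all }t\ge1 .
\]
The outliers are centred Gaussian with bounded variances. In regime (S), both models are VARMA(1,1) and all outliers are innovative.

Consequently every estimator $\bar\varphi_T$, even one that knows the contaminated dates, satisfies
\[
\max_\pm\Pr\{\rho(\bar\varphi_T,\varphi_\pm)\ge\rho_*/2\}\ge1/2\qquad\text{for every }T.
\]
\end{theorem}

For these orders, Corollary~\ref{cor:main} and Theorem~\ref{thm:sharp} give a dichotomy. With known exogenous dates, consistent estimation is possible for all compact $\V$ and all outliers if and only if the limiting contamination rate is held below $1/(2k)$. Whenever it is possible, the rate $T^{-1/2}$ is attained.

\subsection{Outliers independent of the clean process}

The outliers in Theorem~\ref{thm:sharp} are correlated with the clean process, including its future. If they are independent of it, a footprint needs to be removed from only one side of a covariance matrix. The other side may still be arbitrarily large, so we normalise it:
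\[
Q_T^\circ(\varphi)=\min_\tau\sum_J\lambda_J\,\bigl\|P_J^\tau(\phi)\{\tilde\Omega_J-\Gamma(\varphi)\}(I+\tilde\Omega_J)^{-1/2}\bigr\| .
\]
Let $\tilde\varphi_T^\circ$ minimise $Q_T^\circ$ over $\V$ to within $1/T$.

\begin{theorem}[Independent outliers]\label{thm:indep}
Suppose that Assumptions~\ref{as:model} and \ref{as:H} hold with $\alpha<1/(2k^\circ)$, and fix $n>n_0/(1-2k^\circ\alpha)$. If $(H_T,w_1,\dots,w_T)$ is independent of $\{\varepsilon_t\}$, then $\rho(\tilde\varphi_T^\circ,\varphi_0)=O_p(T^{-1/2})$.
\end{theorem}

No moment or growth condition is placed on the outliers. In regime (S), the theorem covers every rate below $1/2$, which is the whole range admitted by Assumption~3 of \citet{YS}.

\subsection{Residual-based criteria under sparse contamination}

An attraction of patch removal is that the analyst may keep a preferred loss function. We now retain that freedom while dropping both \eqref{eq:YS} and Assumption~\ref{as:H}. In this subsection $\varphi$ stands for $(\phi,\theta)$. Let $e_t(\varphi)=\sum_{j\ge0}\pi_j(\varphi)x_{t-j}$ be the clean residual, where $\pi=\theta^{-1}\phi$, and let $\hat\varphi_T$ minimise
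\[
f_T(\varphi)=|H_T|^{-1}\sum_{t\in H_T}m_t(e_t(\varphi)).
\]

\begin{assumption}[Residual-based criterion]\label{as:crit}
All parameters in $\V$ are invertible, $|H_T|/T$ is bounded away from zero, and the following hold.

(i) $|m_t(u)-m_t(v)|\le C(1+|v|+|u-v|)|u-v|$ for all $t$, $u$ and $v$.

(ii) For each $\epsilon>0$ there is $\eta>0$ such that, with probability tending to one, $f_T(\varphi)\ge f_T(\hat\varphi_T)+\eta$ whenever $|\varphi-\hat\varphi_T|\ge\epsilon$.
\end{assumption}

Parts (i) and (ii) follow from Assumptions~6 and 1 of \citet{YS}. The set $H_T$ may now contain outliers, and may be the full sample.

\begin{definition}[Adjusted series]
Given $\alpha_T$, let $\mathcal W_T\subset\R^{dT}$ consist of all sequences $w$ of the form \eqref{eq:cont} with at most $\alpha_TT$ contaminated dates, where $\phi_0$ is replaced by any $\phi$ from $\V$. Choose $\check w\in\mathcal W_T$ to minimise $|y-\check w|^2$ to within $1$, and put $\check x=y-\check w$.
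\end{definition}

This combines the outlier adjustment of \citet{CTC} with the trimming principle of \citet{Rou}. The fit is made in levels, so it needs no preliminary consistent estimator. Let $\check\varphi_T$ minimise $f_T$ with $e_t(\varphi)$ replaced by $\check e_t(\varphi)=\sum_{j<t}\pi_j(\varphi)\check x_{t-j}$.

\begin{theorem}[Invariance without a decay condition]\label{thm:sparse}
Suppose that Assumption~\ref{as:model} holds, that $\alpha_T\to0$, and that $\sum_{t\le T}\delta_t\le\alpha_TT$ with probability tending to one. Then, in regime (M), with arbitrary dates and sizes,
\[
T^{-1}\sum_{t=1}^T|\check x_t-x_t|^2\overset p\longrightarrow0 .
\]
If Assumption~\ref{as:crit} also holds, then $\check\varphi_T-\hat\varphi_T\overset p\longrightarrow0$. In particular, $\check\varphi_T$ is consistent whenever $\hat\varphi_T$ is.
\end{theorem}

\section{Verification of the conditions}\label{sec:ver}

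Two facts lead from Theorem~\ref{thm:main} to Corollary~\ref{cor:main}. The first bounds the clean sampling error.

\begin{proposition}\label{prop:delta}
Suppose that Assumption~\ref{as:model} holds. Let $H_T^\circ$ be independent of $\{\varepsilon_t\}$, and suppose that $|H_T\triangle H_T^\circ|=O_p(s_T)$ for some $s_T\ge1$. Then $\Delta_T=O_p(\sqrt{s_T/T})$ for each fixed $n$.
\end{proposition}

Consistency thus survives any data-dependent revision of $o(T)$ dates. Taking $H_T^\circ$ to be the full sample covers every screening rule that excludes a vanishing proportion of dates.

The second fact is that ordinary identification of the clean model transfers the rate to the coefficients.

\begin{proposition}\label{prop:id}
Suppose that all parameters in $\V$ are invertible, with positive definite $\Sigma$. Suppose also that no other causal and invertible parameter in the affine hull of $\V$ has the same spectrum as $\varphi_0$. Then there is $C$ such that $|\varphi-\varphi_0|\le C\rho(\varphi,\varphi_0)$ for all $\varphi\in\V$.
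\end{proposition}

The uniqueness condition holds, for example, if $(\phi_0,\theta_0)$ is left coprime and the coefficients of $z^p$ in $\phi_0$ and $z^q$ in $\theta_0$ form a $d\times2d$ matrix of rank $d$ \citep{H69}.

\section{Conclusion}\label{sec:con}

Propagation does not force a subsample-based estimator to assume that outliers are rare or of limited size. Once their footprint is removed as a subspace, a VARMA model can be estimated at the usual rate under a fixed proportion of arbitrary outliers. In the setting of \citet{YS}, with exogenous dates, the exact limit on that proportion is $1/(2d+2)$.

The results have limitations. Theorems~\ref{thm:main} and \ref{thm:indep} require a retained set that avoids the outliers. The thresholds are worst cases over the model class, and a particular parameter set may tolerate more. We have not shown them to be sharp for pure autoregressions, for regime (M) with $q\le r$, or for outliers that cannot depend on future innovations. The ranges in Theorem~\ref{thm:indep} are only shown to be sufficient. Finally, the window must be long when $\alpha$ is near the threshold, the constants are not explicit, and the optimisation problems are not convex. Efficiency and computation remain to be studied.

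\appendix
\section{Proofs}

Positive constants $c$ and $C$ may change from line to line. They never depend on $T$ or on the outliers. The standard basis of $\R^d$ is $\iota_1,\dots,\iota_d$.

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
The first claim is immediate. If $\kappa\le m-2$, then $S^\kappa H_T$ contains every multiple of $m$ in the sample. At $t=jm$, since $m$ is even,
\[
|\tilde e_t(\vartheta)-e_t(\vartheta)|=|\zeta|\,|\vartheta|^{m-1}\sum_{i=0}^{j-1}\vartheta^{im}\ge|\zeta|\,|\vartheta|^{m-1},
\]
where $e_t$ is the clean residual. Take Euclidean norms over $S^\kappa H_T$. By optimality, $|\tilde e(\tilde\vartheta)|\le|\tilde e(0)|=|e(0)|$. Hence
\[
|\zeta|\,|\tilde\vartheta|^{m-1}\lfloor T/m\rfloor^{1/2}\le|e(0)|+|e(\tilde\vartheta)|
\le2\Bigl\{\sum_{t=1}^T\Bigl(\sum_{j\ge0}2^{-j}|x_{t-j}|\Bigr)^2\Bigr\}^{1/2}.
\]
By the ergodic theorem, the right-hand side is at most $C\sqrt T$ with probability tending to one. It does not depend on $\kappa$ or $\zeta$, and the claim follows for large $|\zeta|$.
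\end{proof}

For the next lemma, put $D=2dp+q$ and $m=n-p$. For a matrix polynomial $a$ of degree at most $p$, define $\Lambda_{a,i}:\R^{dn}\to\R^m$ by
\[
(\Lambda_{a,i}v)_s=\iota_i^\top a(L)v_s,\qquad s=p+1,\dots,n.
\]

\begin{lemma}\label{lem:rank}
Let $n\ge n_0$, $\varphi,\varphi'\in\V$ and $a,a'\in\{I,\phi,\phi'\}$. Let $\mathcal N,\mathcal N'$ be subspaces of $\R^{dn}$, and let $P,P'$ be the orthogonal projections onto their orthogonal complements. If
\[
\dim\Lambda_{a,i}\mathcal N+\dim\Lambda_{a',j}\mathcal N'<m-2D\qquad\text{for all }i,j,
\]
then $\|P\{\Gamma(\varphi)-\Gamma(\varphi')\}P'\|\ge c\rho(\varphi,\varphi')$, where $c>0$ depends only on $\V$ and $n$.
\end{lemma}

\begin{proof}
Write $\rho=\rho(\varphi,\varphi')$ and $G=\Gamma(\varphi)-\Gamma(\varphi')$. We may assume $\rho>0$. By compactness and causality, the inverses of $a$ and $a'$ are uniformly bounded on the unit circle. So for some $i,j$ the scalar function
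\[
g=\iota_i^\top a\,(F_\varphi-F_{\varphi'})\,(a')^*\iota_j=\sum_lg_lz^l
\]
has $\|g\|_\infty\ge c\rho$. Put $\Lambda=\Lambda_{a,i}$ and $\Lambda'=\Lambda_{a',j}$. Then $\Lambda G\Lambda'^\top$ is the $m\times m$ Toeplitz matrix $\mathsf T_m(g)=(g_{s-t})$.

Let $b=\det\phi\,\det\phi'$, which has degree at most $D$. The adjugate formula shows that $b\psi$ and $b\psi'$ are polynomials of degree at most $D-p$. Hence $u=bb^*g$ is a Laurent polynomial with exponents in $[-D,D]$, and $\|u\|_\infty\ge c\rho$.

We claim that $\mathsf T_m(u/(bb^*))$ has rank at least $m-2D$ for every nonzero Laurent polynomial $u$ with exponents in $[-D,D]$. Let $B$ be the $(m-D)\times m$ matrix that applies $b(L)$ at positions $D+1,\dots,m$. Then
\[
B\,\mathsf T_m(u/(bb^*))\,B^\top=\mathsf T_{m-D}(u).
\]
Let $l$ be the largest exponent in $u$. The rows and columns of $\mathsf T_{m-D}(u)$ that meet the diagonal $s-t=l$ form a triangular matrix with nonzero diagonal. Its order is $m-D-|l|\ge m-2D$, which proves the claim.

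The singular value $\sigma_{m-2D}$ of $\mathsf T_m(u/(bb^*))$, counted from the largest, is therefore positive. It is continuous on the compact set of pairs $(b,u)$ with $b$ arising from $\V\times\V$ and $\|u\|_\infty=1$. By homogeneity in $u$, we obtain $\sigma_{m-2D}(\Lambda G\Lambda'^\top)\ge c\rho$.

Finally,
\[
\Lambda G\Lambda'^\top-\Lambda PGP'\Lambda'^\top=\Lambda(I-P)G\Lambda'^\top+\Lambda PG\{\Lambda'(I-P')\}^\top
\]
has rank at most $\dim\Lambda\mathcal N+\dim\Lambda'\mathcal N'<m-2D$. Since $\sigma_s$ is the distance in operator norm to the matrices of rank less than $s$,
\[
c\rho\le\|\Lambda PGP'\Lambda'^\top\|\le C\|PGP'\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
Vectors in $\Lambda_{I,i}E_J$ and in $\Lambda_{\phi,i}W_J(\phi)$ are supported on $J$. Vectors in $\Lambda_{\phi,i}(E_J+W_J(\phi))$ are supported on $J+\{0,\dots,p\}$.

(i) Let $\mathcal N$ be the sum of the two footprints, so that $P''$ projects onto $\mathcal N^\perp$. We choose $a$ as follows.
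\begin{itemize}
\item If both types are AO, then $a=I$ gives $\dim\Lambda_{a,i}\mathcal N\le|J|$.
\item If one type is IO, say $\tau$, take $a=\phi$. The first footprint contributes at most $|J|$ and the second at most $d(|J|+p)$.
\item In regime (M), the choice $a=I$ gives at most $|J|+2d(|J|+p)$, and $a=\phi$ gives at most $(p+1)|J|+d(|J|+p)$. Use the first if $d\le p$ and the second otherwise.
\end{itemize}
In every case $\dim\Lambda_{a,i}\mathcal N\le k|J|+2dp$ for all $i$. Twice this number is at most $n-n_0+4dp=m-2D-1$. Lemma~\ref{lem:rank} applies with $a'=a$ and $\mathcal N'=\mathcal N$.

(ii) Let $\mathcal N$ and $\mathcal N'$ be the two footprints. For $\mathcal N$, take $a=I$ if $\tau=\mathrm{AO}$ and $a=\phi$ if $\tau=\mathrm{IO}$. Both give dimension at most $|J|$. If $\tau=\mathrm{mix}$, then $a=I$ gives at most $|J|+d(|J|+p)$ and $a=\phi$ gives at most $(p+1)|J|$. So $a$ can be chosen with $\dim\Lambda_{a,i}\mathcal N\le k^\circ|J|+dp$. Choose $a'$ for $\mathcal N'$ in the same way and apply Lemma~\ref{lem:rank}.
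\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a pattern good if $2k|J|\le n-n_0$. Each excluded date lies in at most $n$ windows, so $\sum_J\lambda_J|J|\le n\alpha T/N$ on $\mathcal E_T$. By Markov's inequality,
\begin{equation}\label{eq:good}
\sum_{J\text{ good}}\lambda_J\ge1-\frac{2k\alpha n}{n-n_0}\cdot\frac TN .
\end{equation}
The choice of $n$ gives $2k\alpha n<n-n_0$. The right-hand side is thus bounded away from zero for $T\ge T_0$.

Take $\varphi,\varphi'\in\V$ and types that attain the minima in \eqref{eq:Q}. In the notation of Proposition~\ref{prop:sep}, we have $P''=P''P=P''P'$. Therefore
\[
P''\{\Gamma(\varphi)-\Gamma(\varphi')\}P''
=P''\bigl[P'\{\tilde\Omega_J-\Gamma(\varphi')\}P'-P\{\tilde\Omega_J-\Gamma(\varphi)\}P\bigr]P''.
\]
Take norms, multiply by $\lambda_J$, and sum over the good patterns. Proposition~\ref{prop:sep}(i) and \eqref{eq:good} give
\begin{equation}\label{eq:two}
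\rho(\varphi,\varphi')\le C\{Q_T(\varphi)+Q_T(\varphi')\}.
\end{equation}
By \eqref{eq:exact}, the projection $P=P_J^{\tau_0}(\phi_0)$ satisfies $P\tilde\Omega_JP=P\Omega_JP$ for each $J$. Hence $Q_T(\varphi_0)\le\Delta_T$, and so $Q_T(\tilde\varphi_T)\le\Delta_T+1/T$. Substituting these bounds into \eqref{eq:two} proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Combine Theorem~\ref{thm:main} with Proposition~\ref{prop:delta}, taking $H_T^\circ=H_T$, and with Proposition~\ref{prop:id}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In regime (S), set $r=1$ throughout this proof. Then $k-d-r$ equals $0$ in regime (S) and $1$ in regime (M). In both cases $r\le p$ and $k-d\le q$.

\emph{Step 1: the autoregressive polynomials.}
Let $\ell=d-r+1$. Define $\phi_\pm(z)$ by its action on a vector $v$:
\[
(\phi_\pm(z)v)_i=
\begin{cases}
v_1\pm\frac12z^rv_\ell+\sum_{j=1}^{r-1}z^jv_{\ell+j},&i=1,\\
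v_i-zv_{i-1},&2\le i\le\ell,\\
v_i,&\ell<i\le d.
\end{cases}
\]
Then $\phi_\pm(0)=I$, the first row has degree $r$, and the other rows have degree at most one. Put
\[
\chi_\pm(z)=1\pm z^d/2,\qquad
\omega(z)=(1,z,\dots,z^{\ell-1},0,\dots,0)^\top,\qquad
h=\frac{\omega}{\chi_+\chi_-}.
\]
Direct substitution gives $\phi_\pm\omega=\chi_\pm\iota_1$. The matrix $[\omega,\iota_2,\dots,\iota_d]$ has determinant one, and the lower right $(d-1)\times(d-1)$ block of $\phi_\pm$ is unit triangular. Hence $\det\phi_\pm=\chi_\pm$. The zeros of $\chi_+\chi_-$ are simple and lie outside the closed unit disc. Moreover,
\begin{equation}\label{eq:h}
\phi_\pm h=\iota_1/\chi_\mp,\qquad h(z)=O(|z|^{-d-r})\quad\text{as }z\to\infty .
\end{equation}

Let $\mathcal P$ be the space of real vector polynomials whose first entry has degree at most $r-1$ and whose other entries are constant. Since $\phi_\pm\iota_{\ell+j}=\iota_{\ell+j}+z^j\iota_1$ for $1\le j<r$, every element of $\mathcal P$ can be written as
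\begin{equation}\label{eq:P}
\phi_\pm(z)u'+u'',\qquad u',u''\in\R^d,
\end{equation}
where $u'$ and $u''$ depend linearly on the element, and $u'=0$ if $r=1$.

\emph{Step 2: one date accounts for $k$ shifts of $h$.}
We show that for $0\le j<k$ there are $u_j,u_j^+,u_j^-\in\R^d$ with
\begin{equation}\label{eq:shift}
z^jh(z)=u_j+\phi_+^{-1}(z)u_j^++\phi_-^{-1}(z)u_j^-,
\end{equation}
where $u_j=0$ in regime (S).

By \eqref{eq:h}, $z^jh$ is bounded at infinity, and it vanishes there in regime (S). Partial fractions give $z^jh=u+R_++R_-$. Here $u$ is the value at infinity and $R_\pm$ is the sum of the principal parts at the zeros of $\chi_\pm$. These functions have real coefficients. Both $\phi_\pm z^jh$ and $R_\mp$ are analytic at the zeros of $\chi_\pm$, so $\phi_\pm R_\pm$ has no poles and is a polynomial. Since $R_\pm=O(1/|z|)$, the row degrees of $\phi_\pm$ show that $\phi_\pm R_\pm\in\mathcal P$. By \eqref{eq:P}, $R_\pm=u'+\phi_\pm^{-1}u''$, which proves \eqref{eq:shift}.

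\emph{Step 3: the two spectra.}
Let $g=(z^k+z^{-k})hh^*$, so that $g^*=g$. Let $G_\pm$ be the sum of the principal parts of $g$ at the zeros of $\chi_\pm$. The function
\[
G_0=g-G_+-G_+^*-G_--G_-^*
\]
has no poles in $\mathbb C\setminus\{0\}$ and satisfies $G_0^*=G_0$. By \eqref{eq:h}, it is $O(|z|^{k-d-r})$ at infinity. It is therefore a Laurent polynomial with exponents of modulus at most $k-d-r$. For $\eta>0$, define
\[
F_+=I+\eta(G_++G_+^*+G_0),\qquad F_-=I-\eta(G_-+G_-^*).
\]
Then $F_+-F_-=\eta g$. Both functions have real coefficients and are Hermitian on the unit circle. Fix $\eta$ so small that $F_+$, $F_-$ and
\[
F_\xi=\tfrac12(F_++F_-)-2\eta hh^*
\]
are positive definite there.

By \eqref{eq:h}, $\phi_\pm g$ is analytic at the zeros of $\chi_\pm$. As in Step~2, $\phi_\pm G_\pm$ is then a polynomial of degree at most $r-1$. It follows that $\phi_\pm F_\pm\phi_\pm^*$ is a Laurent polynomial with exponents of modulus at most $k-d$.

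We use the matrix Fej\'er--Riesz theorem \citep[Chapter~II]{H70}. It states that a real matrix Laurent polynomial with exponents in $[-s,s]$, Hermitian and positive definite on the unit circle, equals $\theta\Sigma\theta^*$. Here $\Sigma$ is positive definite, $\theta$ is a real polynomial of degree at most $s$, $\theta(0)=I$, and $\det\theta$ has no zero in the closed disc. Applied to $\phi_\pm F_\pm\phi_\pm^*$, it yields causal and invertible parameters $\varphi_\pm=(\phi_\pm,\theta_\pm,\Sigma_\pm)$ with spectra $F_\pm$. Their orders are at most $(r,k-d)$, which is $(1,1)$ in regime (S). Also $\rho_*=\eta\|g\|_\infty>0$.

To check coprimeness, let $z_0$ be a zero of $\chi_\pm$. Since $|z_0|>1$, we have $z_0^k+z_0^{-k}\ne0$. The $(1,1)$ entry of $g$, and hence that of $F_\pm$, has a pole at $z_0$. Suppose that $\phi_\pm=U\phi_1$ and $\theta_\pm=U\theta_1$ with $\det U$ nonconstant. Any zero $z_0$ of $\det U$ is a simple zero of $\chi_\pm$, so $\det\phi_1(z_0)\ne0$. Then $\psi_\pm=\phi_1^{-1}\theta_1$ is analytic at $z_0$. So is $\psi_\pm^*$, by causality. This contradicts the pole of $F_\pm$.

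\emph{Step 4: the coupling.}
Let $\nu^+$ be a scalar centred stationary Gaussian process with spectrum $\eta\{2+(z^k+z^{-k})/2\}$. Put $\nu_t^-=-\nu_t^+$ if $t\equiv1,\dots,k\pmod{2k}$, and $\nu_t^-=\nu_t^+$ otherwise. Of any two dates at distance $k$, exactly one has its sign changed. Hence $\nu^-$ is stationary, with spectrum $\eta\{2-(z^k+z^{-k})/2\}$.

Let $\xi$ be an independent centred Gaussian process with spectrum $F_\xi$, and set
\[
x_t^\pm=\xi_t+h(L)\nu_t^\pm .
\]
The spectrum of $x^\pm$ is $(F_++F_-)/2\pm\eta g/2=F_\pm$. So $x^\pm$ satisfies \eqref{eq:varma} with parameter $\varphi_\pm$ and i.i.d.\ Gaussian innovations.

Let $\mathcal D=1+2k\mathbb Z$, and put $\mu_s^{(j)}=2\nu_{s+j}^+\mathbf 1\{s\in\mathcal D\}$. Then $\nu^+-\nu^-=\sum_{j=0}^{k-1}L^j\mu^{(j)}$. By \eqref{eq:shift},
\[
x^+-x^-=\beta+\phi_+^{-1}(L)\beta^++\phi_-^{-1}(L)\beta^-,
\]
where $\beta=\sum_ju_j\mu^{(j)}$ and $\beta^\pm=\sum_ju_j^\pm\mu^{(j)}$. These sequences are supported on $\mathcal D$, and $\beta=0$ in regime (S). Thus
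\begin{equation}\label{eq:same}
x^+-\beta-\phi_+^{-1}(L)\beta^+=x^-+\phi_-^{-1}(L)\beta^- .
\end{equation}

\emph{Step 5: removing outliers before the sample.}
Let $v=\phi_\pm^{-1}(L)\beta^\pm$ and $\bar v_t=v_t\mathbf 1\{t\ge1\}$. For $t\ge1$, the difference $\phi_\pm(L)\bar v_t-\beta_t^\pm$ involves only the coefficients of $\phi_\pm$ at lags $t$ and higher. By the row degrees of $\phi_\pm$,
\[
\sum_{t\ge1}z^{t-1}\{\phi_\pm(L)\bar v_t-\beta_t^\pm\}\in\mathcal P.
\]
Write this polynomial in the form \eqref{eq:P}. Then $\bar v$ is generated by the IO $\beta_t^\pm$ at dates $t\ge1$, together with a further IO $u''$ and an AO $u'$ at date $1\in\mathcal D$. The AO is absent when $r=1$.

For $t\ge1$, both sides of \eqref{eq:same} therefore have the form \eqref{eq:cont}. All outliers are linear in $\nu^+$ and have uniformly bounded variances. An estimator takes the same value under both descriptions of the data. That value cannot be at distance less than $\rho_*/2$ from both $\varphi_+$ and $\varphi_-$, which proves the last claim.
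\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indep}]
We first prove \eqref{eq:two} for $Q_T^\circ$ on $\mathcal E_T$. Take $\varphi,\varphi'\in\V$ with their minimising types, and fix $J$. Use the notation of Proposition~\ref{prop:sep}, and put $\Gamma=\Gamma(\varphi)$, $\Gamma'=\Gamma(\varphi')$, $M=(I+\tilde\Omega_J)^{1/2}$ and
\[
s=\|P(\tilde\Omega_J-\Gamma)M^{-1}\|,\qquad s'=\|P'(\tilde\Omega_J-\Gamma')M^{-1}\|.
\]
Since $PM=P(\tilde\Omega_J-\Gamma)M^{-1}+P(I+\Gamma)M^{-1}$ and $\|M^{-1}\|\le1$, we have $\|PM\|\le s+C$. Likewise $\|P'M\|\le s'+C$. Hence
\[
\|P(\Gamma-\Gamma')P'\|\le\|P(\tilde\Omega_J-\Gamma')P'\|+\|P(\tilde\Omega_J-\Gamma)P'\|\le(s+C)s'+s(s'+C).
\]
The left-hand side is also bounded by a constant. Treating $s+s'\le1$ and $s+s'>1$ separately, we see that it is at most $C(s+s')$. Proposition~\ref{prop:sep}(ii) and \eqref{eq:good}, with $k^\circ$ in place of $k$, now give \eqref{eq:two} for $Q_T^\circ$.

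It remains to show that $Q_T^\circ(\varphi_0)=O_p(T^{-1/2})$. Let $X$ and $Y$ be the matrices with columns $|\mathcal T_J|^{-1/2}X_t$ and $|\mathcal T_J|^{-1/2}Y_t$ for $t\in\mathcal T_J$. Put $W=Y-X$. Let $\Pi$ be the orthogonal projection of $\R^{|\mathcal T_J|}$ onto the row space of $W$, and put $\epsilon_J=\|X\Pi\|$.

On $\mathcal E_T$, the projection $P=P_J^{\tau_0}(\phi_0)$ satisfies $PW=0$. Since $W^\top=\Pi W^\top$,
\[
P\tilde\Omega_J=PXY^\top=P\Omega_J+PX\Pi Y^\top-PX\Pi X^\top .
\]
As $\|Y^\top M^{-1}\|\le1$, it follows that
\[
Q_T^\circ(\varphi_0)\le\Delta_T+\sum_J\lambda_J(\epsilon_J+\epsilon_J^2).
\]
Condition on $(H_T,w)$. Then $\Pi$ is fixed and has rank at most $dn$. By independence, each of the $dn$ rows of $X$ is centred, with covariance matrix of norm at most $\|F_{\varphi_0}\|_\infty/|\mathcal T_J|$. Bounding the operator norm by the Frobenius norm gives $E(\epsilon_J^2\mid H_T,w)\le C/|\mathcal T_J|$. There are at most $2^n$ patterns, so the last sum has expectation $O(T^{-1/2})$. Proposition~\ref{prop:delta} gives $\Delta_T=O_p(T^{-1/2})$.
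\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Work on the event $w\in\mathcal W_T$, whose probability tends to one. Put $v=\check x-x=w-\check w$. By the choice of $\check w$, we have $|x+v|^2\le|x|^2+1$. Thus
\begin{equation}\label{eq:basic}
|v|^2\le2|\langle x,v\rangle|+1 .
\end{equation}

Fix $n>p$ and cut the sample into consecutive blocks of length $n$. Call a block clean if it is complete and contains no contaminated date of $w$ or of $\check w$. The set $\mathcal B$ of dates outside the clean blocks has at most $n(2\alpha_TT+1)$ elements.

Let $\check\phi$ be the polynomial that generates $\check w$. On every clean block, $v$ lies in the same subspace $W_\emptyset(\phi_0)+W_\emptyset(\check\phi)$, of dimension at most $2dp$. Let $\Pi$ be the orthogonal projection onto it. Put $A=\sum_jX_{jn}X_{jn}^\top$, where the sum is over all complete blocks. Then $\sum_j|\Pi X_{jn}|^2=\operatorname{tr}(\Pi A)\le2dp\|A\|$. By the Cauchy--Schwarz inequality,
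\[
|\langle x,v\rangle|\le|v|Z^{1/2},\qquad Z=2dp\|A\|+\sum_{t\in\mathcal B}|x_t|^2 .
\]
With \eqref{eq:basic}, this gives $|v|^2\le4Z+2$.

By \eqref{eq:var} below, $A/T\to\Gamma(\varphi_0)/n$ in probability, and $\|\Gamma(\varphi_0)\|\le\|F_{\varphi_0}\|_\infty$. Also
\[
\sum_{t\in\mathcal B}|x_t|^2\le|\mathcal B|^{1/2}\Bigl(\sum_{t=1}^T|x_t|^4\Bigr)^{1/2}=o_p(T).
\]
Hence $|v|^2/T\le8dp\|F_{\varphi_0}\|_\infty/n+o_p(1)$. Since $n$ is arbitrary, $|v|^2=o_p(T)$.

For the second claim, compactness and invertibility give $\|\pi_j(\varphi)\|\le CR^j$ on $\V$ for some $R<1$. Therefore
\[
\sup_\varphi|\check e_t(\varphi)-e_t(\varphi)|\le C\sum_{j<t}R^j|v_{t-j}|+C\sum_{j\ge t}R^j|x_{t-j}|.
\]
Over $t=1,\dots,T$, the first term has Euclidean norm at most $C|v|$, by Young's inequality. The second has norm $O_p(1)$. Similarly, $\sum_{t=1}^T\sup_\varphi|e_t(\varphi)|^2=O_p(T)$.

Let $\check f_T$ be the criterion computed from $\check e_t$. Assumption~\ref{as:crit}(i) and the Cauchy--Schwarz inequality give $\sup_\V|\check f_T-f_T|=o_p(1)$. Thus $f_T(\check\varphi_T)\le f_T(\hat\varphi_T)+o_p(1)$, and Assumption~\ref{as:crit}(ii) completes the proof.
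\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:delta}]
Let $Z_t=X_tX_t^\top-\Gamma(\varphi_0)$. The covariance between an entry of $Z_s$ and the same entry of $Z_t$ is a sum of two products of autocovariances and one fourth cumulant. Under Assumption~\ref{as:model}, each of these decays geometrically in $|s-t|$. So for every nonrandom finite set $\mathcal T$,
\begin{equation}\label{eq:var}
E\Bigl\|\sum_{t\in\mathcal T}Z_t\Bigr\|^2\le C|\mathcal T|.
\end{equation}
We have $\Delta_T=N^{-1}\sum_J\|\sum_{t\in\mathcal T_J}Z_t\|$. Let $\Delta_T^\circ$ be the same quantity computed from $H_T^\circ$. Conditioning on $H_T^\circ$ and using \eqref{eq:var} gives $E\Delta_T^\circ\le C2^{n/2}N^{-1/2}$.

Replacing $H_T^\circ$ by $H_T$ changes the patterns of at most $n|H_T\triangle H_T^\circ|$ windows. Each change moves one term $Z_t$ from one sum to another. By the Cauchy--Schwarz inequality,
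\[
|\Delta_T-\Delta_T^\circ|\le2\Bigl(\frac{n|H_T\triangle H_T^\circ|}N\Bigr)^{1/2}\Bigl(\frac1N\sum_t\|Z_t\|^2\Bigr)^{1/2}=O_p(\sqrt{s_T/T}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
Suppose not. Then there are $\varphi_j\in\V\setminus\{\varphi_0\}$ with $\rho(\varphi_j,\varphi_0)/|\varphi_j-\varphi_0|\to0$. Compactness and uniqueness give $\varphi_j\to\varphi_0$. Along a subsequence, $(\varphi_j-\varphi_0)/|\varphi_j-\varphi_0|$ converges to a unit vector $\dot\varphi=(\dot\phi,\dot\theta,\dot\Sigma)$. The derivative of $F_\varphi$ at $\varphi_0$ in this direction vanishes on the unit circle.

Let $\dot\psi$ be the corresponding derivative of $\psi$, and put $K=\psi_0^{-1}\dot\psi$. Then
\[
K\Sigma_0+\dot\Sigma+\Sigma_0K^*=0 .
\]
The function $K$ is analytic on the closed disc and $K(0)=0$. Comparing Fourier coefficients gives $\dot\Sigma=0$ and $\dot\psi=0$. Differentiating $\phi\psi=\theta$ now gives $\dot\phi\psi_0=\dot\theta$, so
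\[
(\phi_0+s\dot\phi)\psi_0=\theta_0+s\dot\theta\qquad\text{for all }s.
\]
For small $s\ne0$, the parameter $\varphi_0+s\dot\varphi$ is causal and invertible, lies in the affine hull of $\V$, and has the same spectrum as $\varphi_0$. This contradicts uniqueness.
\end{proof}

\end{document}
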